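# Local steps find the Monge map: a maximum principle for max-min optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural optimal transport solvers train a map against a dual potential in a max-min problem. The map is improved only by local steps on a nonconvex landscape, whereas known guarantees need this inner problem to be convex or globally solved. We prove that local steps suffice for a function-space version of the algorithm with Lipschitz potentials. If the inner problem at the *optimal* potential has a single well, the iterates converge to the Monge map from every initialization. With Langevin steps, convergence takes time polynomial in the inverse accuracy, in fixed target dimension. This holds for every source, every target bounded below, and every cost with Loeper's connectedness property. Conversely, a spurious well at the optimal potential creates a non-optimal equilibrium, and for twisted costs Loeper's property is necessary. The proofs rest on a maximum principle for the training dynamics.

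## 1 Introduction

Given probability measures $\rho_a,\rho_b$ and a cost $c$, the **Monge problem** asks for a map $T$ with $T_\sharp\rho_a=\rho_b$ that minimizes $\int c(x,T(x))\,d\rho_a$. Fan et al. (2023) attach a multiplier $f$ to the constraint and solve
$$
\sup_f\inf_T\mathcal L(T,f),\qquad \mathcal L(T,f)=\int\big[c(x,T(x))-f(T(x))\big]d\rho_a+\int f\,d\rho_b, \tag{1}
$$
by alternating descent in $T$ with ascent in $f$. They bound the error of the map by two duality gaps, provided that $f$ is smooth and $c$-concave.

Whether training closes these gaps is a separate question. An iterate $f$ need not be $c$-concave. The function $c(x,\cdot)-f$ can then have many local minima, and descent can leave $T(x)$ in any of them. In that case the update direction $\rho_b-T_\sharp\rho_a$ can be far from the gradient of the dual objective, so arguments from concave maximization do not apply.

We show that only the landscape at the optimal potential matters. **The contributions** are these:

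1. We prove global convergence to the Monge map with one local search step per round and no convexity of the iterates (Theorem 1).
2. With Langevin steps, we prove a polynomial rate for arbitrary sources and unequal dimensions, even when no Monge map exists (Theorem 2).
3. We prove converses. In particular, the connectedness condition from the regularity theory of optimal maps decides whether local training works for all marginals (Theorem 3).
4. We exhibit a mechanism for the failure on discrete targets reported by Fan et al., and give a provable remedy (Section 6.3).

## 2 Background on the max-min problem

Let $X\subset\mathbb R^n$ be compact. Let $Y$ be a closed connected $m$-dimensional Riemannian manifold, or the closure of a bounded connected Lipschitz domain in $\mathbb R^m$. Write $d$ for its intrinsic distance, $B(y,s)$ for closed balls, and $\sigma$ for normalized volume. The cost $c$ is continuous, and each $c(x,\cdot)$ is $L/2$-Lipschitz. Potentials belong to the compact convex set
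$$
\mathcal F=\Big\{f:Y\to\mathbb R \;:\; f \text{ is $L$-Lipschitz},\ \int f\,d\sigma=0\Big\}.
$$

A *plan* is a probability measure $\pi$ on $X\times Y$ with first marginal $\rho_a$. Its second marginal is $\mu_\pi$ and its conditional laws are $\pi_x$. We identify a map $T$ with $(\mathrm{Id},T)_\sharp\rho_a$, which extends (1) to plans. Put
$$
U_f(x,y)=c(x,y)-f(y)-\min_{y'}\,[c(x,y')-f(y')],\qquad J(f)=\min_\pi\mathcal L(\pi,f).
$$

A function is *$c$-concave* if it has the form $\inf_{x\in X}[\varphi(x)+c(x,\cdot)]$. By Kantorovich duality (Villani, 2009, Theorem 5.10), $\max_{\mathcal F}J$ equals the optimal cost $\mathrm{OT}$ and is attained at a $c$-concave function. Maximizers are called *optimal potentials*. Every optimal plan is concentrated on $\{U_f=0\}$ for every optimal potential $f$.

The duality gaps of Fan et al. and the error of a plan are
$$
\mathcal E_1(\pi,f)=\int U_f\,d\pi,\qquad \mathcal E_2(f)=\mathrm{OT}-J(f),\qquad
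\mathrm{err}(\pi)=\Big|\int c\,d\pi-\mathrm{OT}\Big|+W_1(\mu_\pi,\rho_b).
$$
They are related by
$$
\int c\,d\pi-\mathrm{OT}=\mathcal E_1(\pi,f)-\mathcal E_2(f)+\int f\,d(\mu_\pi-\rho_b). \tag{2}
$$

## 3 The method under study

The gap $\mathcal E_1$ involves a global minimization over $Y$. We replace it by one of two local quantities. For a radius $r>0$, the *local gap* is
$$
\mathcal E_{\rm loc}(\pi,f)=\int\ell_f\,d\pi,\qquad \ell_f(x,y)=U_f(x,y)-\min_{y'\in B(y,r)}U_f(x,y').
$$
For a temperature $\epsilon>0$, let $G_f(x)$ be the probability measure proportional to $e^{-U_f(x,\cdot)/\epsilon}\sigma$. The *Fisher information* is
$$
I(\pi,f)=\int I_x\,d\rho_a,\qquad I_x=\int\Big|\nabla\log\frac{d\pi_x}{dG_f(x)}\Big|^2d\pi_x .
$$
Here $I_x=\infty$ unless the square root of the density exists and lies in $H^1$. Either quantity can be tiny while $\mathcal E_1$ is large.

> **Algorithm 1.** Fix step sizes $\eta_k\in(0,1]$ and tolerances $\xi_k\in[0,1]$. Start from $f_0\in\mathcal F$ and a plan $\pi_0$, and write $\mu_k=\mu_{\pi_k}$. Repeat:
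>
> **Ascent.** Take probability measures $\hat\mu_k,\hat\rho_k$ with $W_1(\hat\mu_k,\mu_k)+W_1(\hat\rho_k,\rho_b)\le\xi_k$. Let $f_{k+1}\in\mathcal F$ maximize, up to an error $\eta_k\xi_k$,
> $$Q_k(f)=\int f\,d(\hat\rho_k-\hat\mu_k)-\frac1{2\eta_k}\|f-f_k\|_{L^2(\sigma)}^2. \tag{3}$$
>
> **Descent.** In the *local search* version, fix $\theta\in(0,1]$ and choose any $\pi_{k+1}$ with
> $$\mathcal L(\pi_{k+1},f_{k+1})\le\mathcal L(\pi_k,f_{k+1})-\theta\,\mathcal E_{\rm loc}(\pi_k,f_{k+1})+\xi_k. \tag{4}$$
> In the *Langevin* version, require of every iterate that
> $$I(\pi_k,f_k)\le\xi_k. \tag{5}$$

Condition (4) holds if each $T_k(x)$ moves to the best point within distance $r$. It also holds for any update that gains a fixed fraction of that improvement. Condition (5) is reached by noisy gradient descent in time $O(\xi_k^{-1}\epsilon^{-3})$, however nonconvex $f_k$ is (Appendix C.3).

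**Comparison with the original algorithm.** Algorithm 1 keeps the objective and the alternation of Fan et al., but takes its steps in function space. The ascent problem is concave. If $\hat\mu_k,\hat\rho_k$ are kernel density estimates, its solution is the projected kernel gradient step
$$\mathrm{Proj}_{\mathcal F}\big(f_k+\eta_k(\hat\rho_k-\hat\mu_k)\big).$$
The tolerance allows for kernel smoothing, minibatches and approximation by networks.

## 4 Global Convergence via a Maximum Principle

**Assumption 1 (on the cost).** Each $c(x,\cdot)$ is superdifferentiable in the interior of $Y$. That is, at each interior $y$ there is a vector $p$ such that, in a chart, $c(x,y')\le c(x,y)+\langle p,y'-y\rangle+o(|y'-y|)$.

**Assumption 2 (on the optimal potential).** The support of $\rho_b$ is $Y$. For some optimal potential $f_*$ and every $x\in\operatorname{spt}\rho_a$, the function $c(x,\cdot)-f_*$ has exactly one local minimizer $T_*(x)$.

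Under Assumption 2, $T_*$ is continuous and is the unique Monge map. Section 6.1 derives the assumption from classical regularity theorems.

**Theorem 1 (Global convergence).** *Suppose Assumptions 1 and 2 hold. Run the local search version with any $r>0$ and $\theta\in(0,1]$, where $\eta_k\downarrow0$, $\sum\eta_k=\infty$ and $\xi_k\to0$. Then, from every initialization,*
$$
\|f_k-f_*\|_\infty\to0\qquad\text{and}\qquad\int d(y,T_*(x))^2\,d\pi_k\to0 .
$$
*In particular, if the iterates are maps, then $T_k\to T_*$ in $L^2(\rho_a)$.*

*Sketch of proof.* Put $w=f_*-f$. Up to a constant, the inner objective is $U_{f_*}(x,\cdot)+w$. Near its maximum, $w$ has no room to rise and form a barrier. Hence a local minimizer $y$ near the top of $w$ lies close to $T_*(x)$, and comparing the two points gives $w(y)\le w(T_*(x))$. The top levels of $w$ therefore receive less mass from the current plan than from $\rho_b$. The ascent step lowers them, whatever happens in the other wells. Since $w$ has mean zero, it tends to zero. Appendix B gives the full proof.

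The next result needs no regularity of the solution.

**Assumption 3 (Loeper's connectedness property).** For every $c$-concave $f$ and every $x\in X$, the set of minimizers of $c(x,\cdot)-f$ is connected.

**Theorem 2 (Polynomial rate).** *Suppose Assumption 3 holds. There are constants $p,C$, depending only on $Y$ and $L$, with the following property. Let $\rho_a$ be arbitrary and let $\rho_b\ge\lambda\sigma$ with $\lambda\in(0,1]$. Let $0<\epsilon\le1/4$ and $\zeta=\epsilon\lambda$. Run the Langevin version with constant $\eta,\xi\le\zeta^p$, from any $f_0\in\mathcal F$. Then, for every $k\ge\zeta^{-p}/\eta$,*
$$
\mathrm{err}(\pi_k)+\mathcal E_1(\pi_k,f_k)+\mathcal E_2(f_k)\le C\epsilon\log(1/\zeta).
$$

*Sketch of proof.* The measures $G_{f_k}(x)$ may take time exponential in $1/\epsilon$ to sample, and we never assume that they are sampled. Let $\bar f$ maximize the entropic dual objective, and put $w=\bar f-f$ and $\phi=e^{(w-\max w)/\epsilon}$. Because $\phi\le1$, the Fisher information controls the gradient of $\phi\,d\pi_x/dG_{\bar f}(x)$ under the *optimal* measure $G_{\bar f}(x)$. That measure satisfies a Poincaré inequality with polynomial constant, by Assumption 3. It follows that $\int\phi^2d\mu_\pi<\int\phi^2d\rho_b$ unless $w$ is nearly constant. So a soft maximum of $w$ decreases. Appendix C gives the full proof.

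We say that $f$ has a *spurious well at $x_0$* if some open set $O\subset Y$ satisfies
$$
0<\min_{\overline O}U_f(x_0,\cdot)<\min_{\partial O}U_f(x_0,\cdot),
$$
where $\partial O$ is the boundary relative to $Y$.

**Theorem 3 (Necessity).** *Suppose Assumption 1 holds.*

*(i) Let $\rho_b\ge\lambda\sigma$ with $\lambda>0$, and suppose an optimal potential has a spurious well at a point of $\operatorname{spt}\rho_a$. Then there is $b>0$ such that Algorithm 1 has constant runs $(\pi_k,f_k)=(\pi,f)$ with $\mathrm{err}(\pi)\ge b$, for all step sizes. Such runs exist for local search with small $r$ and $\xi_k=0$. They exist for the Langevin version with every small $\epsilon$ and $\xi_k=e^{-b/\epsilon}$.*

*(ii) Let $X$ be the closure of an open set. Let $c$ be twisted, meaning that $\nabla_xc$ is continuous and injective in $y$. If Assumption 3 fails, then (i) applies to some marginals with $\rho_b\ge\sigma/2$.*

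*Thus, for such costs, the conclusion of Theorem 2 holds for all its admissible marginals if and only if Assumption 3 holds.*

The proof is in Appendix D.

**Remark.** First-order stationarity cannot replace the local gap. Take the cost $\frac12|x-y|^2$ and let both marginals be uniform on the unit ball. The pair $T(x)=-x$, $f(y)=|y|^2+\text{const}$ is first-order stationary for (1), although $T$ maximizes the transport cost.

## 5 Related work

Max-min solvers were also developed by Makkuva et al. (2020), Rout et al. (2022) and Korotin et al. (2023). Their error bounds are stated in terms of duality gaps or exact saddle points. Choi et al. (2025) study spurious solutions caused by non-unique *global* inner minimizers. Amos (2023) studies the inner solver experimentally. Selitskiy and Millard (2026) give a criterion for convergence of the maps and a heuristic account of the two time scales. To our knowledge, no earlier result proves global convergence for (1) when the inner problem is nonconvex and only locally solved.

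Monotonicity in the dual variable is classical in auction and semi-discrete schemes (Bertsekas, 1988; Kitagawa, 2014), which use exact best responses. Schmitzer (2016) gives geometric conditions under which a locally optimal discrete plan is optimal.

Mokrov et al. (2024) introduced dual ascent with a Langevin inner sampler and proved statistical bounds for it. Lu (2023) proves convergence of two-time-scale Langevin descent-ascent using log-Sobolev constants along the whole trajectory. The general bounds on such constants are exponential in $1/\epsilon$. Conforti et al. (2023) study a different diffusion, which keeps both marginals fixed.

Several of our tools are borrowed. Condition (5) is the stationarity notion of Balasubramanian et al. (2022), and Liu et al. (2024) use such local stationarity to analyze slowly mixing chains. Lemma 1 is the truncation idea behind complete accretivity (Bénilan and Crandall, 1991). Lemma 5(a) adapts the path argument of Holley et al. (1989). Lemma 6 begins with one half of the perturbation argument of Holley and Stroock (1987).

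## 6 Examples

### 6.1 Single wells

*Quadratic cost.* Let $c=\frac12|x-y|^2$, with $X$ a convex body and $Y$ a strictly convex body. Suppose both densities are bounded above and away from zero. By Caffarelli (1992), the convex potential $\frac12|y|^2-f_*$ is strictly convex in the interior of $Y$. Two minimizers of $c(x,\cdot)-f_*$ would make this potential affine on an interior segment. So Assumption 2 holds.

*Squared distance on a closed manifold.* Let $X=Y$, $c=d^2/2$ and $\operatorname{spt}\rho_b=Y$. Suppose the $c$-concave potential $f_*$ and its conjugate are differentiable. A local minimizer $y$ for $x$ satisfies $x=\exp_y(-\nabla f_*(y))$, so $y$ determines $x$. Since $y$ is a global minimizer for some source point, it is one for $x$. Differentiability of the conjugate makes the global minimizer unique. So Assumption 2 holds, with no curvature condition.

### 6.2 Connected minimizer sets

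Assumption 3 holds in the following cases.

- $Y$ is convex and $c(x,y)=a(x)+b(y)-\langle P(x),y\rangle$. Then $c(x,\cdot)-f$ is convex for $c$-concave $f$. This includes the zero-padded quadratic cost that Fan et al. use between unequal dimensions.
- $X=Y$ and $c=d$. The minimizer set is then a union of geodesics issuing from $x$.
- $c$ is $C^4$ and twisted in both variables, its mixed Hessian is invertible, the domains are mutually $c$-convex, and the weak Ma–Trudinger–Wang condition holds. In this class that condition is equivalent to Assumption 3 (Loeper, 2009).

### 6.3 Discrete targets

Fan et al. observe instability for discrete targets and suggest that the potential is too flexible. Let $\rho_b$ have finite support, and let $r$ be less than half the smallest distance between its atoms. Put
$$f=-L\operatorname{dist}(\cdot,\operatorname{spt}\rho_b)+\text{const}.$$
Each atom minimizes $c(x,\cdot)-f$ on its $r$-ball, for every $x$. Hence *every* map with $T_\sharp\rho_a=\rho_b$, however costly, forms an equilibrium with $f$. The potential has walls between the atoms, and no target mass is there to lower them.

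Theorem 2 gives a remedy. Under Assumption 3, for any target, train on $(1-\epsilon)\rho_b+\epsilon\sigma$. This changes $\rho_b$ by $O(\epsilon)$ in $W_1$ and changes $\mathrm{OT}$ by $O(\epsilon)$. The original problem is therefore solved to error $O(\epsilon\log(1/\epsilon))$ in time polynomial in $1/\epsilon$.

## 7 Conclusion and limitation

Max-min training can converge globally without solving its inner problem globally. Wells created by an inaccurate potential are removed by the ascent step, while spurious wells of the optimal potential create genuine traps.

**Limitation.** The results concern steps in function space, with a Lipschitz constraint and a slowly updated potential. They do not cover parameter-space gradient steps for a fixed network. Theorem 1 gives no rate. The exponent in Theorem 2 is independent of the source dimension but grows with the target dimension. For $\epsilon>0$, Theorem 3 limits what stationarity can guarantee; it does not bound the escape time of a particular diffusion.

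## Appendix A. Properties of the ascent step

Throughout, $C$ denotes constants depending only on $Y$ and $L$, and $\|\cdot\|_2$ is the norm of $L^2(\sigma)$. The space $Y$ is geodesic. It satisfies the standard volume and Poincaré bounds: for some $A\ge1$ and all $0<s\le1$,
$$
\sigma(B(y,s))\ge s^m/A,\qquad \int_{B(y,s)}|h-h_{B(y,s)}|\,d\sigma\le A\int_{B(y,As)}|\nabla h|\,d\sigma, \tag{6}
$$
where $h_B$ is the mean of $h\in W^{1,1}$ over $B$. By the first bound, every $2L$-Lipschitz function $v$ with $\|v\|_\infty\ge a$ satisfies
$$
\|v\|_2^2\ge\frac{a^2}{4A}\min\{1,a/4L\}^m. \tag{7}
$$

**Lemma 1.** *Let $f,\bar f$ be $L$-Lipschitz, and let $\Theta$ be nondecreasing and Lipschitz on the range of $w=\bar f-f$. Then $f+t\Theta(w)$ and $\bar f-t\Theta(w)$ are $L$-Lipschitz for small $t\ge0$.*

*Proof.* Between any two points, the increment of $t\Theta(w)$ is $\alpha$ times that of $w$, with $\alpha\in[0,1]$ if $t\operatorname{Lip}\Theta\le1$. So the increment of each new function is a convex combination of the increments of $f$ and $\bar f$. ∎

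**Lemma 2.** *Fix $\bar f\in\mathcal F$ and a function $V$ on $\mathcal W=\bar f-\mathcal F$. Suppose that for each $w\in\mathcal W$ there is $\nu_w$, a nondecreasing Lipschitz function of $w$, with $0\le\nu_w\le\Lambda$, $\operatorname{Lip}\nu_w\le\Lambda$, and*
$$
V(w)-V(w')\le\int\nu_w\,(w-w')\,d\sigma\qquad(w'\in\mathcal W). \tag{8}
$$
*Let $\tilde f$ be the exact maximizer of (3), and put $w_k=\bar f-f_k$ and $\tilde w=\bar f-\tilde f$. Then $f_k,\tilde f,f_{k+1}$ are within uniform distance $\omega_k=C\eta_k^{1/(m+2)}$ of one another, and*
$$
V(w_{k+1})-V(w_k)\le\eta_k\Big(\int\nu_{\tilde w}\,d(\mu_k-\rho_b)+3\Lambda\sqrt{\xi_k}\Big). \tag{9}
$$

*Proof.* Strong concavity gives $\|f_{k+1}-\tilde f\|_2\le\eta_k\sqrt{2\xi_k}$. Since $Q_k(\tilde f)\ge Q_k(f_k)$ and $\mathcal F$ is bounded, $\|\tilde f-f_k\|_2^2\le C\eta_k$. Now (7) gives the uniform bounds.

Adding a constant to a member of $\mathcal F$ lowers $Q_k$. Hence $\tilde f$ maximizes $Q_k$ among all $L$-Lipschitz functions. By Lemma 1, we may differentiate $Q_k(\tilde f+t\nu_{\tilde w})$ at $t=0^+$, which gives
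$$
\int\nu_{\tilde w}(\tilde w-w_k)\,d\sigma\le\eta_k\int\nu_{\tilde w}\,d(\hat\mu_k-\hat\rho_k)\le\eta_k\Big(\int\nu_{\tilde w}\,d(\mu_k-\rho_b)+\Lambda\xi_k\Big).
$$
By (8), the left side is at least $V(\tilde w)-V(w_k)$. Also by (8), $V(w_{k+1})-V(\tilde w)\le\Lambda\eta_k\sqrt{2\xi_k}$. Adding the two bounds proves (9). ∎

We also record a consequence of Assumption 1.

**(D)** *Suppose an interior point $y$ locally minimizes both $c(x,\cdot)-f$ and $c(x,\cdot)-f'$, and $f,f'$ are differentiable at $y$. Then $\nabla f(y)=\nabla f'(y)$.*

Indeed, $f(y')-f(y)\le c(x,y')-c(x,y)\le\langle p,y'-y\rangle+o(|y'-y|)$ forces $\nabla f(y)=p$. The same holds for $f'$.

## Appendix B. Proof of Global Convergence

Write $U_*=U_{f_*}$ and $X_a=\operatorname{spt}\rho_a$. Since $T_*$ is continuous and $\operatorname{spt}\rho_b=Y$, we have $T_*(X_a)=Y$.

Closed balls in a geodesic space depend continuously on their centers, so $\ell_f(x,y)$ is jointly continuous in $(f,x,y)$. By Assumption 2, $\ell_{f_*}$ vanishes on $X_a\times Y$ only where $y=T_*(x)$. Compactness gives $\delta_0>0$ such that, for $x\in X_a$,
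$$
\ell_{f_*}(x,y)<\delta_0\quad\Longrightarrow\quad d(y,T_*(x))<r. \tag{10}
$$

**Lemma 3 (Maximum principle).** *Let $f\in\mathcal F$ with $w=f_*-f\not\equiv0$, and suppose $\mathcal E_{\rm loc}(\pi,f)=0$. If $\max w-\delta_0<t<\max w$, then*
$$
\int(w-t)_+\,d\mu_\pi<\int(w-t)_+\,d\rho_b .
$$

*Proof.* Take $x\in X_a$ and $y$ with $\ell_f(x,y)=0$ and $w(y)>t$. For $y'\in B(y,r)$,
$$
U_*(x,y)-U_*(x,y')\le w(y')-w(y)<\delta_0 .
$$
By (10), we may take $y'=T_*(x)$. This gives
$$
w(T_*(x))\ge w(y)+U_*(x,y).
$$
Therefore $(w(y)-t)_+\le(w(T_*(x))-t)_+$ for $\pi$-almost every $(x,y)$. When $w(T_*(x))>t$, equality requires $y=T_*(x)$. Integrating proves the non-strict inequality.

Suppose the integrals are equal. Then $\ell_f(x,T_*(x))=0$ for $\rho_a$-almost every $x$ in the relatively open set $\{x\in X_a:w(T_*(x))>t\}$. By continuity, this holds on the whole set.

Since $T_*$ is onto, each $y$ with $w(y)>t$ locally minimizes both $c(x,\cdot)-f$ and $c(x,\cdot)-f_*$ for some $x$. By (D) and Rademacher's theorem, $\nabla(w-t)_+=0$ almost everywhere. So $(w-t)_+$ is a positive constant. Then $w$ is constant, and hence zero, a contradiction. ∎

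**Proof of Theorem 1.** Fix $a>0$ and $0<\delta<\delta_0$.

*Step 1: a smoothed maximum.* For $s>0$ and $w\in f_*-\mathcal F$, define $V(w)$ by $\|(w-V(w))_+\|_2=s$. By (7), we can fix $s$ so small that
$$
\max w-\delta\le V(w)<\max w\qquad\text{for all such }w. \tag{11}
$$
The function $V$ is continuous in the uniform norm. Put $v=(w-V(w))_+$ and $\nu_w=v/\int v\,d\sigma$. Since $\int v\,d\sigma\ge s^2/\delta$, both $\nu_w$ and its Lipschitz constant are bounded by some $\Lambda$. The Cauchy–Schwarz inequality gives
$$
\int v\,(w'-V(w'))\,d\sigma\le s^2=\int v\,(w-V(w))\,d\sigma,
$$
which rearranges to (8). So Lemma 2 applies with $\bar f=f_*$.

*Step 2: a uniform form of Lemma 3.* The function $\Psi(\pi,f)=\int\nu_w\,d(\mu_\pi-\rho_b)$ is continuous and at most $\Lambda$. Consider the compact set of pairs $(\pi,f)$ with $\|w\|_\infty\ge a$. On this set, $\Psi$ is negative wherever $\mathcal E_{\rm loc}=0$, by Lemma 3.

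Hence there are $\gamma,\beta>0$ such that $\Psi\le-\gamma$ on this set whenever $\mathcal E_{\rm loc}\le\beta$. With $M=(\Lambda+\gamma)/\beta$, we obtain
$$
\Psi(\pi,f)\le-\gamma+M\,\mathcal E_{\rm loc}(\pi,f)\qquad\text{whenever }\|w\|_\infty\ge a. \tag{12}
$$

*Step 3: the potentials.* Let $e_k=\mathcal L(\pi_k,f_k)-\min\mathcal L$, where the minimum is over all plans and all of $\mathcal F$. This sequence is bounded and nonnegative. By (4) and Lemma 2,
$$
e_{k+1}-e_k\le-\theta\,\mathcal E_{\rm loc}(\pi_k,f_{k+1})+2\omega_k+\xi_k. \tag{13}
$$
Set $H_k=V(w_k)+(M/\theta)\eta_ke_k$, and take $k$ large.

If $\|w_{k+1}\|_\infty\ge2a$, then $\|\tilde w\|_\infty\ge a$. Also $\mathcal E_{\rm loc}(\pi_k,\tilde f)\le\mathcal E_{\rm loc}(\pi_k,f_{k+1})+2\omega_k$. Combine (9), (12), (13) and $\eta_{k+1}\le\eta_k$. The local gaps cancel, leaving
$$
H_{k+1}-H_k\le\eta_k(-\gamma+o(1))\le-\gamma\eta_k/2 .
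$$
If instead $\|w_{k+1}\|_\infty<2a$, then $H_{k+1}\le3a$.

Since $H_k\ge-\delta$ and $\sum\eta_k=\infty$, the second case occurs infinitely often. Thus $\limsup H_k\le3a$, and (11) gives $\limsup\max w_k\le3a+\delta$. Let $a,\delta\to0$. The functions $w_k$ have mean zero and are uniformly Lipschitz, so $w_k\to0$ uniformly.

*Step 4: the maps.* Put $u_k=\int U_*\,d\pi_k$. By Step 3 and (4),
$$
u_{k+1}\le u_k-\theta\,\mathcal E_{\rm loc}(\pi_k,f_*)+o(1).
$$
On the compact set of plans with $\int U_*\,d\pi\ge a$, the function $\mathcal E_{\rm loc}(\cdot,f_*)$ has a positive minimum. So, for large $k$, $u_k$ drops by a fixed amount when $u_k\ge a$, and otherwise rises by at most $o(1)$. Hence $u_k\to0$.

Finally, $U_*$ vanishes on $X_a\times Y$ only on the graph of $T_*$. For every $a>0$ there is therefore $C_a$ with $d(y,T_*(x))^2\le a+C_aU_*(x,y)$. This proves the theorem. ∎

## Appendix C. Proof of the Polynomial Rate

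Since $\zeta\le1/4$, constant factors can be absorbed into powers $\zeta^{\pm C}$.

### C.1 The reference potential

Let $\bar f$ maximize over $\mathcal F$ the functional
$$
J_\epsilon(f)=\int f\,d\rho_b-\epsilon\int\log\Big(\int e^{(f(y)-c(x,y))/\epsilon}\,d\sigma(y)\Big)d\rho_a(x).
$$
Write $U=U_{\bar f}$ and $G=G_{\bar f}$. Let $\bar\pi$ be the plan with conditional laws $G(x)$, and let $\bar\mu=\mu_{\bar\pi}$. Because $J_\epsilon$ is unchanged by adding constants, optimality gives
$$
\int(f-\bar f)\,d(\rho_b-\bar\mu)\le0\qquad\text{for every $L$-Lipschitz }f. \tag{14}
$$

For any $f\in\mathcal F$, integration over an $\epsilon$-ball around a minimizer shows that
$$
\epsilon^C\le\int e^{-U_f(x,\cdot)/\epsilon}\,d\sigma\le1. \tag{15}
$$
So the density $g(x,\cdot)$ of $G(x)$ satisfies $e^{-U/\epsilon}\le g\le\epsilon^{-C}e^{-U/\epsilon}$. The logarithms of $g(x,\cdot)$ and of the density $\bar\mu(\cdot)$ are $2L/\epsilon$-Lipschitz.

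Put $\hat f=\bar f+\min_{x\in X}U(x,\cdot)$. This function is $c$-concave, and hence $L/2$-Lipschitz.

**Lemma 4.** *For some $\Delta=C\epsilon\log(1/\zeta)$:*

*(a) $0\le\hat f-\bar f\le\Delta$;*

*(b) $\bar\mu(y)\ge\zeta^C$ for all $y$;*

*(c) $W_1(\bar\mu,\rho_b)+\mathcal E_1(\bar\pi,\bar f)+\mathcal E_2(\bar f)\le C\Delta$.*

*Proof.* (a) We have $\bar\mu\le\epsilon^{-C}e^{-(\hat f-\bar f)/\epsilon}$. Choose $\Delta$ so that $\bar\mu\le\lambda/2$ wherever $\hat f-\bar f\ge\Delta$. Testing (14) with $\max\{\bar f,\hat f-\Delta\}$ gives $\frac\lambda2\int(\hat f-\bar f-\Delta)_+d\sigma\le0$.

(b) Fix $y_0$, and put $v=(\bar f(y_0)+\epsilon-L\,d(\cdot,y_0)-\bar f)_+$. Testing (14) with $\bar f+v$ gives $\int v\,d\bar\mu\ge\lambda\int v\,d\sigma$. Thus $\bar\mu\ge\lambda$ at some point where $v>0$.

By (a), $\bar f\ge\bar f(y_0)-\Delta-\frac L2d(\cdot,y_0)$. So that point lies within distance $2(\epsilon+\Delta)/L$ of $y_0$. The log-Lipschitz bound now gives $\bar\mu(y_0)\ge\lambda e^{-4(1+\Delta/\epsilon)}\ge\zeta^C$.

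(c) Test (14) with $\hat f+\frac L2\varphi$, where $\varphi$ is 1-Lipschitz. By (a), this gives $W_1(\bar\mu,\rho_b)\le2\Delta/L$. Next, $\int g\log g\,d\sigma\ge0$ and (15) give $\int U\,dG(x)\le C\epsilon\log(1/\epsilon)$. Finally, (15) gives $J\le J_\epsilon\le J+C\epsilon\log(1/\epsilon)$ on $\mathcal F$, which bounds $\mathcal E_2(\bar f)$. ∎

**Lemma 5.** *(a) There is $\kappa=\zeta^{-C}$ such that, for every $x$ and every $h\in W^{1,1}$,*
$$
\int\Big|h-\int h\,dG(x)\Big|\,dG(x)\le\kappa\int|\nabla h|\,dG(x).
$$
*(b) Every $2L/\epsilon$-Lipschitz function $\phi:Y\to[0,1]$ satisfies*
$$
\int\operatorname{Var}_{G(x)}(\phi)\,d\rho_a\ge\zeta^C(\operatorname{osc}\phi)^{2m+2}.
$$

*Proof.* (a) Fix $x$ and omit it from the notation. Each nonempty sublevel set $\{c(x,\cdot)-\hat f\le t\}$ is the minimizer set for the $c$-concave function $\min\{\hat f,c(x,\cdot)-t\}$. By Assumption 3, it is connected. Hence $\hat U=U-(\hat f-\bar f)$ has connected sublevel sets, and $U-\Delta\le\hat U\le U$.

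By (6), we can cover $Y$ by $N\le\zeta^{-C}$ balls $B_i=B(z_i,\epsilon)$. Fix $i,j$ and put $t=\max\{U(z_i),U(z_j)\}$. The connected set $\{\hat U\le t\}$ contains $z_i$ and $z_j$. So a chain of at most $N$ balls joins $B_i$ to $B_j$, in which consecutive balls intersect and every ball meets this set.

For each $B_l$ in the chain, $U\le t+\Delta+C\epsilon$ on $B(z_l,3A\epsilon)$. Thus $g\ge\zeta^Ce^{-t/\epsilon}$ there. Apply (6) on each $B(z_l,3\epsilon)$, which contains $B_l$ and its neighbors in the chain. Summing along the chain gives
$$
\int_{B_i}\int_{B_j}|h(y)-h(y')|\,d\sigma\,d\sigma\le\zeta^{-C}e^{t/\epsilon}\int|\nabla h|\,dG .
$$
On $B_i\times B_j$ we have $g(y)g(y')\le\zeta^{-C}e^{-t/\epsilon}$, so the exponential factors cancel. Summing over $i,j$ proves (a).

(b) The left side equals $\frac12\iint(\phi(y)-\phi(y'))^2K(y,y')\,d\sigma\,d\sigma$, where
$$
K(y,y')=\int g(x,y)g(x,y')\,d\rho_a\ge e^{-2Ld(y,y')/\epsilon}\,\bar\mu(y)^2 .
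$$
By Lemma 4(b), $K\ge\zeta^C$ when $d(y,y')\le3\epsilon$.

Let $\alpha=\operatorname{osc}\phi$. Subdivide a geodesic between the extrema of $\phi$ into pieces of length at most $\epsilon$. On one piece, the endpoint values differ by at least $\alpha\epsilon/C$. Half of this difference persists on balls of radius $\alpha\epsilon^2/C'$ around the endpoints, for a large constant $C'$. Integrating over these two balls proves (b). ∎

### C.2 The maximum principle and the iteration

**Lemma 6.** *Let $f\in\mathcal F$, $w=\bar f-f$ and $\phi=e^{(w-\max w)/\epsilon}$. Every plan satisfies*
$$
\int\phi^2\,d(\mu_\pi-\rho_b)\le-\zeta^C(\operatorname{osc}\phi)^{2m+2}+2\kappa\sqrt{I(\pi,f)}, \tag{16}
$$
$$
\|\pi-\bar\pi\|_{L^1}\le2\operatorname{osc}\phi+\kappa\sqrt{I(\pi,f)}. \tag{17}
$$

*Proof.* We may assume $I(\pi,f)<\infty$. Fix $x$ with $I_x<\infty$, and write $G=G(x)$. Put
$$
h=\phi\,\frac{d\pi_x}{dG},\qquad \bar h=\int h\,dG=\int\phi\,d\pi_x .
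$$
Since $G_f(x)$ is proportional to $\phi^{-1}G$, the function $h$ is a constant multiple of $d\pi_x/dG_f(x)$. Using $\phi\le1$, we get
$$
\int|\nabla h|\,dG=\int|\nabla\log h|\,\phi\,d\pi_x\le\sqrt{I_x}.
$$
Lemma 5(a) gives $\int|h-\bar h|\,dG\le\kappa\sqrt{I_x}$. Since $\bar h^2\le\int\phi^2d\pi_x$,
$$
\int\phi^2d\pi_x=\int\phi h\,dG\le\bar h\int\phi\,dG+\kappa\sqrt{I_x}
\le\frac12\int\phi^2d\pi_x+\frac12\Big(\int\phi\,dG\Big)^2+\kappa\sqrt{I_x}.
$$
Equivalently,
$$
\int\phi^2d\pi_x\le\int\phi^2dG-\operatorname{Var}_G(\phi)+2\kappa\sqrt{I_x}.
$$
Integrate in $x$ and apply Lemma 5(b). By Lemma 1, we may test (14) with $\bar f-t\phi^2$, which gives $\int\phi^2d\bar\mu\le\int\phi^2d\rho_b$. This proves (16).

For (17), compare $d\pi_x/dG$ successively with $h$, $\bar h$ and $1$ in $L^1(G)$. The first and last differences both equal $\int(1-\phi)\,d\pi_x\le\operatorname{osc}\phi$. The middle difference is at most $\kappa\sqrt{I_x}$. ∎

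**Proof of Theorem 2.** Put
$$V(w)=\frac\epsilon2\log\int e^{2w/\epsilon}d\sigma .$$
On $\bar f-\mathcal F$ we have $0\le V(w)\le\max w\le C$. Convexity gives (8) with $\nu_w=\phi^2/\int\phi^2d\sigma$. Since $\zeta^C\le\int\phi^2d\sigma\le1$, Lemma 2 applies with $\Lambda=\zeta^{-C}$.

Because $w$ has mean zero,
$$
e^{2V(w)/\epsilon}-1=\int\big(e^{2w/\epsilon}-1-2w/\epsilon\big)\,d\sigma ,
$$
and the integrand is nonnegative. If $\|w\|_\infty>\epsilon^2/2$, then $|w|\ge\epsilon^2/4$ on a ball of radius $\epsilon^2/8L$, so $V(w)\ge\zeta^C$. We can therefore fix $a=\zeta^{C}$ such that
$$
V(w)\le2a\quad\Longrightarrow\quad\|w\|_\infty\le\epsilon^2/2. \tag{18}
$$

Let $\phi_k,\tilde\phi$ correspond to $w_k,\tilde w$. By Lemma 2, $\|\tilde\phi^2-\phi_k^2\|_\infty\le4\omega/\epsilon$, where $\omega=C\eta^{1/(m+2)}$.

Suppose $\|w_k\|_\infty\ge a$. Then $\operatorname{osc}\phi_k\ge a/2$. By (16) and (5), there is $\gamma=\zeta^C$ with
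$$
\int\tilde\phi^2\,d(\mu_k-\rho_b)\le-2\gamma+2\kappa\sqrt\xi+8\omega/\epsilon .
$$
Choose $p$ so large that $\eta,\xi\le\zeta^p$ imply
$$
2\kappa\sqrt\xi+8\omega/\epsilon\le\gamma,\qquad 3\Lambda\sqrt\xi\le\gamma/2,\qquad \omega\le a,\qquad\kappa\sqrt\xi\le\epsilon .
$$
Since $\int\tilde\phi^2d\sigma\le1$, inequality (9) gives $V(w_{k+1})\le V(w_k)-\eta\gamma/2$.

If instead $\|w_k\|_\infty<a$, then $V(w_{k+1})\le a+\omega\le2a$.

It follows that $V(w_k)\le2a$ for all $k\ge C/(\eta\gamma)$. After increasing $p$, this includes all $k\ge\zeta^{-p}/\eta$. For these $k$, (18) and (17) give
$$
\|f_k-\bar f\|_\infty\le\epsilon^2/2,\qquad\|\pi_k-\bar\pi\|_{L^1}\le3\epsilon .
$$
Since $0\le U\le C$, the three bounds of Lemma 4(c) transfer to $(\pi_k,f_k)$ with additional error $C\epsilon$. Identity (2) then bounds $\mathrm{err}(\pi_k)$. ∎

### C.3 Reaching condition (5)

For each $x$, run the diffusion with generator $\epsilon\Delta_Y+\nabla(f-c(x,\cdot))\cdot\nabla$, where $\Delta_Y$ is the Laplacian, with reflection at the boundary. Start it from $\pi_x$ and stop at a uniform random time in $[0,\tau]$. The entropy dissipation inequality and convexity of Fisher information show that the output has
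$$
I\le\frac1{\epsilon\tau}\int\mathrm{KL}(\pi_x\,|\,G_f(x))\,d\rho_a .
$$

The integral is at most $C/\epsilon$ for the starting plan $\rho_a\otimes\sigma$. It is at most $C/\epsilon^2$ when starting from the previous iterate. Indeed, the log-Sobolev inequality for $\sigma$ gives $\mathrm{KL}(\pi_x|\sigma)\le C(I_x+\epsilon^{-2})$, with $I_x$ taken at the previous potential, and $|\log(dG_f(x)/d\sigma)|\le C/\epsilon$.

Thus $\tau=C\xi^{-1}\epsilon^{-3}$ suffices. With $\eta=\xi=\zeta^p$, the total diffusion time is polynomial in $1/\zeta$.

## Appendix D. Proof of Necessity

**Proof of Theorem 3(i).** The optimal potential $f_*\in\mathcal F$ is unique. Indeed, an optimal plan is concentrated on the minimizer sets of any two optimal potentials. Since $\rho_b\ge\lambda\sigma$, (D) shows that their gradients agree almost everywhere.

Let $O$ be a spurious well at $x_0$. Let $y_0$ minimize $U_*(x_0,\cdot)$ on $\overline O$, with value $m_0>0$. Choose $0<\beta\le m_0/2$ so small that the compact set
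$$
K=\{y\in\overline O:U_*(x_0,y)\le m_0+8\beta\}
$$
lies in $O$. Choose $r>0$ and a Lipschitz function $\chi:Y\to[0,1]$ that vanishes outside $O$ and equals 1 on the closed $r$-neighborhood of $K$.

Let $E$ be a neighborhood of $x_0$ on which $\|U_*(x,\cdot)-U_*(x_0,\cdot)\|_\infty\le\beta$. Take a nonzero measure $\rho'\le\rho_a$ concentrated on $E$.

Modify $J_\epsilon$ by replacing $\sigma$ with $\chi^2\sigma$ for the part $\rho'$ of the source. Let $f^\epsilon$ maximize the modified functional over $\mathcal F$. This functional differs from $J$ by at most $C\rho'(X)+o(1)$, uniformly on $\mathcal F$, as $\epsilon\to0$. By compactness and uniqueness, we can fix $\rho'$ of small enough mass that $\|f^\epsilon-f_*\|_\infty\le\beta$ for all small $\epsilon$.

Let $\pi^\epsilon$ send $\rho_a-\rho'$ according to $G_{f^\epsilon}(x)$, and send $\rho'$ according to the normalization of $\chi^2G_{f^\epsilon}(x)$. The optimality condition says that $f^\epsilon$ maximizes $\int f\,d(\rho_b-\mu_{\pi^\epsilon})$ over $\mathcal F$. So the exact ascent step leaves $f^\epsilon$ unchanged, for every step size.

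For $x\in E$, the function $c(x,\cdot)-f^\epsilon$ equals $U_*(x_0,\cdot)$ up to a constant and an error of at most $2\beta$. On $\overline O\setminus K$, it therefore exceeds its value at $y_0$ by at least $4\beta$. The Fisher information of the cut-off law is
$$
4\,\frac{\int|\nabla\chi|^2\,dG_{f^\epsilon}(x)}{\int\chi^2\,dG_{f^\epsilon}(x)}=O\big(\epsilon^{-m}e^{-4\beta/\epsilon}\big),
$$
where the denominator is bounded below using $B(y_0,\epsilon)$. By convexity, $I(\pi^\epsilon,f^\epsilon)\le e^{-\beta/\epsilon}$ for small $\epsilon$.

On $E\times\overline O$ we have $U_*\ge m_0-\beta\ge\beta$. So (2), applied with $f_*$, gives
$$
\max\{1,L\}\,\mathrm{err}(\pi^\epsilon)\ge\mathcal E_1(\pi^\epsilon,f_*)\ge\beta\rho'(X).
$$
This proves the Langevin statement with $b=\beta\rho'(X)/\max\{1,L\}$.

For local search, let $\epsilon\to0$ along a subsequence on which $f^\epsilon$ and both parts of $\pi^\epsilon$ converge. Call the limit $(\pi,f)$. The optimality condition and the error bound pass to the limit.

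By the Laplace bound used in (15), the first part of $\pi$ is concentrated on global minimizers of $c(x,\cdot)-f$. The second part is concentrated on minimizers over $\overline O$. These lie in $K$, so their $r$-balls lie in $O$. Hence $\mathcal E_{\rm loc}(\pi,f)=0$, and the constant sequence satisfies (4). ∎

**Proof of Theorem 3(ii).** Let $f\in\mathcal F$ be $c$-concave, with a disconnected minimizer set at $x_0$. Split that set into two nonempty disjoint compact pieces. Choose open neighborhoods $O_1,O_2$ of the pieces with disjoint closures. For $x$ near $x_0$,
$$
u_i(x):=\min_{\overline{O_i}}\,[c(x,\cdot)-f]<\min_{\partial O_i}\,[c(x,\cdot)-f],\qquad i=1,2 .
$$

The functions $u_1,u_2$ are locally Lipschitz in the interior of $X$. They cannot agree on an open set. Otherwise, at a point of differentiability, their minimizers $y_1\ne y_2$ would satisfy $\nabla_xc(x,y_1)=\nabla_xc(x,y_2)$, contradicting the twist condition. So $u_1(x_1)\ne u_2(x_1)$ for some $x_1$ near $x_0$. The set with the higher value is a spurious well of $f$ at $x_1$.

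Since $f$ is $c$-concave, there is a Borel map $S:Y\to X$ with $U_f(S(y),y)=0$. Choose $y'$ with $U_f(x_1,y')=0$, and let $\rho_a,\rho_b$ be the marginals of
$$
\tfrac12(S,\mathrm{Id})_\sharp\sigma+\tfrac12\delta_{(x_1,y')}.
$$
This coupling is concentrated on $\{U_f=0\}$, so $f$ is optimal by (2). Moreover $\rho_b\ge\sigma/2$ and $x_1\in\operatorname{spt}\rho_a$, so part (i) applies.

For any fixed $p$, we have $e^{-b/\epsilon}\le\zeta^p$ when $\epsilon$ is small. The constant Langevin runs of part (i) then meet the run conditions of Theorem 2 while keeping error at least $b$. Together with Theorem 2, this proves the stated equivalence. ∎
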